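\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\title{Consistency of the Tukey depth for compact convex random sets.\\ Optimal rates and exact conditions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample Tukey depth of compact convex random sets has been claimed to be uniformly consistent for every distribution, and is known to be so for continuous ones. We show that in dimension two or more no estimator has the claimed property. We determine the minimax risk up to absolute constants, for every such dimension and every modulus of continuity of the distribution, and show that the sample depth attains it. We also find the almost sure limit of the sample depth under an arbitrary distribution, and give necessary and sufficient conditions for uniform consistency over dominated models and over classes of sets.
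\end{abstract}

\section{Introduction}

A daily range of temperatures, the outline of a grain and a region of feasible parameter values are observations naturally recorded as convex sets. Their probabilistic model is the compact convex random set \cite{Molchanov}. A depth function ranks such observations from central to outlying. Since the distribution is unknown, the ranking is computed from a sample, and one needs to know how close it is to the population ranking.

For points of $\R^p$, the halfspace depth of Tukey \cite{Tukey} is uniformly consistent under every distribution \cite{Donoho}. Cascos, Li and Molchanov \cite{Cascos} extended this depth to convex sets by means of support functions. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} studied the extension, denoted by $D_{CT}$, against a list of desirable properties. The statistical property in their list is the following.
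\begin{itemize}
\item[\bf (P6.)] \textit{The sample depth converges almost surely to the population depth, uniformly over all non-empty compact convex subsets of $\R^p$.}
\end{itemize}
The theorem in \cite[Section 4.6]{GNT} asserts that $D_{CT}$ satisfies P6 under every distribution. More recently, the same authors proved uniform consistency, without a rate, for continuous fuzzy random variables \cite[Theorem 3.7]{GNT26}. For sets, their hypothesis says that the support function has an atomless distribution in each direction.

The multivariate proof is not available here because the relevant halfspaces have infinite Vapnik--Chervonenkis dimension, already in the plane \cite{Grelier}. The same difficulty appears with functional data. Kuelbs and Zinn \cite{KZ} and Gijbels and Nagy \cite{GN} gave examples of inconsistent functional depths, and \cite{GN} contains sufficient conditions for consistency of the infimal depth, of which $D_{CT}$ is an analogue. Sufficient conditions for a central limit theorem for the underlying empirical processes are in \cite{KKZ}. General Glivenko--Cantelli classes were characterized by Talagrand \cite{Talagrand} for one distribution, and by van Handel \cite{vH} for all distributions at once. Those characterizations do not by themselves give necessary conditions for P6, since an infimum of empirical probabilities may converge although the probabilities do not converge uniformly.

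Our aim is to replace the consistency theorem of \cite{GNT}, which turns out to be false for every $p\ge2$ (Proposition \ref{counter}), by sharp statements.
\begin{itemize}
\item Theorem \ref{rate} gives the minimax risk for estimating $D_{CT}$, up to absolute constants, in terms of the sample size, the dimension and an arbitrary modulus of continuity. The sample depth attains it. The consistency of \cite{GNT26}, in the case of sets, is a qualitative consequence.
\item Theorem \ref{limit} identifies the limit of the sample depth under every distribution. Theorem \ref{law} bounds the asymptotic uniform error and characterizes the distributions for which P6 holds and survives conditioning.
\item Theorem \ref{class} characterizes the classes of sets on which P6 holds for all distributions. On the remaining classes, no estimator satisfies P6.
\end{itemize}

Section \ref{prelim} fixes the notation. Section \ref{half} recalls the depth and proves that a deep set always exists. Section \ref{cons} contains the consistency results, and Section \ref{disc} discusses their scope.

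\section{Preliminaries on random sets and support functions}\label{prelim}

Let $\K=\K_c(\R^p)$ be the space of non-empty compact convex subsets of $\R^p$. The support function of $K\in\K$ is $s_K(u)=\max_{x\in K}\langle x,u\rangle$, for $u$ in the unit sphere $\Sph$. It is Lipschitz with constant $\|K\|=\max_{x\in K}\|x\|$. With the Hausdorff distance $\sup_u|s_K(u)-s_L(u)|$, the space $\K$ is Polish. A compact convex random set $\Gamma$ is a Borel random element of $\K$, and $P$ denotes its distribution. Probability spaces are completed, so that analytic sets are measurable.

Our examples are perturbations of the ball $B$ with center $0$ and radius $1/2$. Matrices carry the operator norm.

\begin{lemma}\label{convex}
Let $p\ge2$ and let $f\in C^\infty(\R^p)$ satisfy $|f|+\|\nabla f\|+\|\nabla^2f\|\le1/4$ on $\Sph$. Then $1/2+f$ is the support function of a compact convex subset of the unit ball.
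\end{lemma}

\begin{proof}
Put $h(x)=\|x\|(1/2+f(x/\|x\|))$ and $h(0)=0$. For orthogonal unit vectors $x,y$ we have $\nabla^2h(x)x=0$ and
$$y^T\nabla^2h(x)y=1/2+f(x)-\langle\nabla f(x),x\rangle+y^T\nabla^2f(x)y\ge1/4 .$$
Hence $h$ is convex on the lines that miss the origin and, by continuity, on all lines. It is positively homogeneous and bounded above by $\|\cdot\|$, which gives the claim.
\end{proof}

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $v\in\Sph$ and $0<\rho\le1$, put
$$\phi_{v,\rho}(x)=\psi(\|x-v\|^2/\rho^2).$$
This function equals $1$ within distance $\rho/2$ of $v$ and vanishes beyond distance $\rho$. Its gradient and Hessian are bounded by an absolute constant times $\rho^{-2}$. By Lemma \ref{convex}, there is an absolute constant $\kappa\in(0,1]$ such that
\begin{equation}\label{bumps}
\frac12+\kappa\rho^2\Big(U+\sum_{v\in V}\xi_v\phi_{v,\rho}\Big)
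\end{equation}
is the support function of a subset of the unit ball whenever $U,\xi_v\in[-1,1]$ and the points of $V\subseteq\Sph$ are at least $3\rho$ apart.

\section{Halfspaces and deep sets in $\K_c(\R^p)$}\label{half}

Following \cite{GNT}, the halfspaces of $\K$ are the closed sets
$$S^-_{u,t}=\{K:s_K(u)\le t\},\qquad S^+_{u,t}=\{K:s_K(u)\ge t\},\qquad u\in\Sph,\ t\in\R .$$
Let $\HH$ be the family of all of them. The Tukey depth is
$$D_{CT}(K;P)=\inf\{P(H):K\in H\in\HH\}.$$

Let $\HH_0$ consist of the halfspaces with $t$ rational and $u$ in a fixed countable dense subset of $\Sph$. Every halfspace is a pointwise limit of members of $\HH_0$. Indeed, for $S^-_{u,t}$ take rationals $t_k$ strictly decreasing to $t$ and directions with $\|u_k-u\|\le(t_k-t)/k$. The case of $S^+_{u,t}$ is symmetric. Consequently, infima and suprema of probabilities over $\HH$, as well as traces of $\HH$ on finite families, can be computed over $\HH_0$. This settles the Borel measurability of the corresponding quantities below.

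The next result links halfspace probabilities to the depth in our necessary conditions. Its proof adapts the usual proof of Rado's centerpoint theorem \cite{Rado}. For the depth of points with respect to a family of convex sets, see \cite{MT}.

\begin{proposition}\label{center}
For every distribution $P$ there exists $K\in\K$ with $D_{CT}(K;P)\ge1/(p+1)$.
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the family of closed halfspaces $G$ of $\R^p$ with $\PP(\Gamma\subseteq G)>p/(p+1)$. Any $p+1$ of them contain $\Gamma$ simultaneously with positive probability, so they intersect. Moreover, $\mathcal G$ contains the halfspaces that define a large cube. By Helly's theorem and compactness, $K=\bigcap\mathcal G$ belongs to $\K$.

Fix $u$. If $t<s_K(u)$, then $\{x:\langle x,u\rangle\le t\}\notin\mathcal G$, so $\PP(s_\Gamma(u)>t)\ge1/(p+1)$. If $t>s_K(u)$, then $G'=\{x:\langle x,u\rangle\ge t\}$ misses $K$. By compactness and Helly's theorem, $G'$ misses the intersection of at most $p$ members of $\mathcal G$. That intersection contains $\Gamma$ with probability at least $1/(p+1)$, so $\PP(s_\Gamma(u)<t)\ge1/(p+1)$. Let $t\to s_K(u)$ in both cases.
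\end{proof}

\subsection{The sample depth}

Let $X_1,X_2,\dots$ be independent with distribution $P$, and let $P_n$ be the empirical distribution of the first $n$. The sample depth and its uniform error are
$$D_{CT,n}(K)=D_{CT}(K;P_n),\qquad \Delta_n=\sup_{K\in\K}|D_{CT,n}(K)-D_{CT}(K;P)|.$$
The sets $\{\Delta_n>t\}$ are analytic, hence measurable. We say that \emph{P6 holds for $P$} if $\Delta_n\to0$ almost surely. The complement of a halfspace is an increasing union of halfspaces, so
\begin{equation}\label{GC}
\Delta_n\le Z_n:=\sup_{H\in\HH}|P_n(H)-P(H)|=\sup_{H\in\HH}(P_n-P)(H).
\end{equation}
McDiarmid's inequality \cite{McDiarmid} states that, if a function $F$ of $n$ independent variables changes by at most $1/n$ when one variable is changed, then
\begin{equation}\label{McD}
\PP(|F-\E F|>\varepsilon)\le2e^{-2n\varepsilon^2}.
\end{equation}
In particular, $Z_n-\E Z_n\to0$ almost surely.

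\section{Consistency of the depth for compact convex sets}\label{cons}

We first show that P6 needs a hypothesis. We then quantify the error and, finally, characterize consistency.

\subsection{Failure of Property VI.}

\begin{proposition}\label{counter}
Let $p\ge2$ and $0<\eta<1$. There is a random subset of the unit ball, with $C^\infty$ support function, such that $D_{CT}(B;P)\ge1-\eta$ and, almost surely, $D_{CT,n}(B)=0$ for all $n$.
\end{proposition}

\begin{proof}
Take functions $\phi_k=\phi_{v_k,\rho_k}$, $k\in\N$, with disjoint supports. Let $h_k>0$ decrease so fast that $\sum_kh_k\phi_k$ converges absolutely in every $C^m$ norm and satisfies the bound of Lemma \ref{convex}. Let $\xi_k$ be independent Bernoulli variables with mean $\eta$, and define $\Gamma$ by $s_\Gamma=1/2+\sum_k\xi_kh_k\phi_k$.

In each direction at most one $\phi_k$ is non-zero. Thus $\PP(s_\Gamma(u)=1/2)\ge1-\eta$ for all $u$, which bounds the depth of $B$. Given $n$, there is almost surely an index $k$ such that $\xi_k=1$ in all $n$ observations. Then $S^-_{v_k,1/2}$ contains $B$ and no observation.
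\end{proof}

Step 1 of the proof in \cite{GNT} applies the Dvoretzky--Kiefer--Wolfowitz inequality in each direction, and then moves the supremum over directions inside the probability. This is the step that fails. For $p=1$ there are only two directions, and the theorem is true.

\subsection{Optimal rate of consistency.}

We measure the regularity of a distribution by
$$\omega_P(\delta)=\max\Big\{\sup_{u,t}\PP(t\le s_\Gamma(u)\le t+\delta),\ \PP(\|\Gamma\|>1/\delta)\Big\},\qquad\delta>0.$$
The second term allows for unbounded supports without moment assumptions.

\begin{definition}
A \emph{modulus} is a concave non-decreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(1/2)=1$. We write $\mathcal P_\omega$ for the class of distributions $P$ on $\K$ with $\omega_P\le\omega$.
\end{definition}

Concavity implies that $\omega(\delta)/\delta$ is non-increasing, so $\omega(\delta)\ge2\delta$ for $\delta\le1/2$. For integers $j\ge0$ and $n\ge p$, put
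$$\delta_j=2^{-2^j},\qquad\omega_j=\omega(\delta_j),\qquad a_j=\frac{p\,2^j}{n},\qquad r_n(\omega)=\sum_{j\,:\,a_j\le\omega_j}\sqrt{a_j\omega_j}.$$
The sum runs over $0\le j<J$, where $J\ge1$ is the first index with $a_J>\omega_J$. Note that
\begin{equation}\label{last}
\omega_J\le\sqrt{a_J\omega_J}\le\sqrt{2a_{J-1}\omega_{J-1}}\le\sqrt2\,r_n(\omega).
\end{equation}

\begin{theorem}\label{rate}
There is an absolute constant $c>0$ such that, for all $n\ge p\ge2$ and every modulus $\omega$,
$$c\,r_n(\omega)\le\inf_T\sup_{P\in\mathcal P_\omega}\E\,|T(X_1,\dots,X_n)-D_{CT}(B;P)|\le\sup_{P\in\mathcal P_\omega}\E\Delta_n\le13\,r_n(\omega),$$
where the infimum is over all measurable $T$. The lower bound holds already for subsets of the unit ball with $C^\infty$ support functions. Moreover, for every $P\in\mathcal P_\omega$ and $\varepsilon>0$,
$$\PP(\Delta_n>13\,r_n(\omega)+\varepsilon)\le2e^{-2n\varepsilon^2}.$$
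\end{theorem}

Thus the sample depth is optimal for all moduli simultaneously, and estimating the depth of one ball is as hard as estimating the whole depth function. The upper bound is chaining with brackets, in the manner of Ossiander \cite{Ossiander}. The lower bound rests on the next lemma, which builds random convex sets for which the errors at different scales add up. Its second moment computation over the paths of a tree is of the kind used in detection problems \cite{ACHZ}.

\begin{lemma}\label{tree}
Let $R$ be the minimax risk in Theorem \ref{rate}, restricted to subsets of the unit ball with $C^\infty$ support functions. Let $I\subseteq\{6,7,\dots\}$ be a finite set such that
\begin{equation}\label{adm}
\sum_{j\in I}\omega_j\min\{1,\delta/\delta_j\}\le6\,\omega(\delta)\qquad\text{for all }\delta>0.
\end{equation}
Then $R\ge c_0\sum_{j\in I}\min\{\omega_j,\sqrt{a_j\omega_j}\}$, with $c_0>0$ an absolute constant.
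\end{lemma}

\begin{proof}
We may assume $I\neq\emptyset$.

{\it Step 1. A tree of directions.} Put $\rho_j=\delta_{j-1}$, so that $\rho_j^2=\delta_j$, and put $m_j=p\,2^{j-6}$. Let $V_5$ consist of one point of $\Sph$. For $j\ge6$, give each $v\in V_{j-1}$ exactly $16^{m_j}$ children in $\Sph$, within distance $\rho_{j-1}/4$ of $v$ and at least $3\rho_j$ apart. Let $V_j$ be the set of all these children.

To see that this is possible, take a maximal $3\rho_j$-separated subset of the ball of radius $\rho_{j-1}/8$ in $v^\perp$. By comparison of volumes, its cardinality is at least
$$\Big(\frac{\rho_{j-1}}{24\rho_j}\Big)^{p-1}=\Big(\frac{2^{2^{j-2}}}{24}\Big)^{p-1}\ge2^{(p-1)2^{j-3}}\ge16^{m_j}.$$
The map $y\mapsto y+(1-\|y\|^2)^{1/2}v$ does not decrease distances, and sends $y$ to a point of $\Sph$ within $2\|y\|$ of $v$.

By induction, all points of $V_j$ are at least $3\rho_j$ apart. Each descendant of $v\in V_j$ is within $\sum_{i\ge j}\rho_i/4\le\rho_j/2$ of $v$. Call the points $z\in V_{\max I}$ leaves, and let $z_j$ be the point of $V_j$ on the path to $z$. Then
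\begin{equation}\label{one}
\phi_{z_j,\rho_j}(z)=1\qquad\text{for all }j\in I.
\end{equation}

{\it Step 2. The distributions.} For $j\in I$, put
$$w_j=\frac{\kappa\omega_j}{12},\qquad\varepsilon_j=\frac18\min\Big\{1,\sqrt{a_j/\omega_j}\Big\}.$$
By \eqref{adm} with $\delta=1$, we have $\sum_jw_j\le1/2$. Draw a label equal to $j\in I$ with probability $w_j$, and to $0$ otherwise. Independently, draw $U$ uniform on $[-1,1]$ and independent signs $\xi_v\in\{-1,1\}$, one for each node of the tree. If the label is $0$, let $\Gamma$ be the centered ball of radius $(1+U)/2$. If it is $j$, let $s_\Gamma$ be given by \eqref{bumps} with $\rho=\rho_j$ and $V=V_j$.

Let $P_0$ be the distribution of $\Gamma$ when all signs are symmetric. For a leaf $z$, let $P_z$ be its distribution when $\E\xi_{z_j}=\varepsilon_j$ for $j\in I$ and the other signs are symmetric.

Given the signs and the label $j\in I$, the variable $s_\Gamma(u)$ is uniform on an interval of length $2\kappa\delta_j$. Therefore, under all these distributions and for $\delta\le1/2$,
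$$\PP(t\le s_\Gamma(u)\le t+\delta)\le\delta+\sum_{j\in I}\frac{w_j}{\kappa}\min\{1,\delta/\delta_j\}\le\delta+\frac{\omega(\delta)}2\le\omega(\delta).$$
Since $\|\Gamma\|\le1$, they all belong to $\mathcal P_\omega$.

Under $P_0$, every $s_\Gamma(u)$ is atomless and symmetric about $1/2$. Under $P_z$ and given the label $j$, \eqref{one} shows that $s_\Gamma(z)\le1/2$ with probability $\PP(\xi_{z_j}=-1)=(1-\varepsilon_j)/2$. Hence
\begin{equation}\label{gap}
D_{CT}(B;P_0)=\frac12,\qquad D_{CT}(B;P_z)\le\frac12-b,\qquad\text{where }b=\frac12\sum_{j\in I}w_j\varepsilon_j.
\end{equation}

{\it Step 3. Testing.} Suppose that the label, $U$ and the signs of the level named by the label are observed. This can only increase total variation distances. The likelihood ratio $\ell_z$ of one observation is $1+\varepsilon_j\xi_{z_j}$ on the label $j\in I$, and $1$ on the label $0$. Thus
$$\E_0(\ell_z\ell_{z'})=1+\sum_{j\in I:\,z_j=z'_j}w_j\varepsilon_j^2,\qquad\text{and}\qquad nw_j\varepsilon_j^2\le\frac{na_j}{64}=m_j.$$
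Two independent uniform leaves satisfy $z_k=z'_k$ with probability $\prod_{j=6}^k16^{-m_j}$. Let $\Lambda$ be the likelihood ratio of $n$ observations, averaged over the leaves. Splitting according to the last common level of $z$ and $z'$,
$$\E_0\Lambda^2\le1+\sum_{k\ge6}\prod_{j=6}^k(e/16)^{m_j}\le1+\sum_{l\ge1}5^{-l}=\frac54.$$
So the total variation distance between $P_0^n$ and the average $\bar P$ of the $P_z^n$ is at most $\frac12\E_0|\Lambda-1|\le1/4$.

Given an estimator $T$, let $F=\{T\le1/2-b/2\}$. By \eqref{gap}, its maximal risk is at least
$$\frac b2\max\{P_0^n(F),\bar P(F^c)\}\ge\frac{3b}{16}.$$
Finally, $b=\frac{\kappa}{192}\sum_{j\in I}\min\{\omega_j,\sqrt{a_j\omega_j}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
{\it Step 1. Lower bound.} The set $I=\{6\}$ satisfies \eqref{adm}, and $\omega_6\ge2\delta_6$. Lemma \ref{tree} gives
\begin{equation}\label{param}
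R\ge2c_0\delta_6\sqrt{p/n}.
\end{equation}
Let $I_0=\{j:6\le j<J,\ \omega_j\ge\delta_{j-1}\}$. Since $\sum_j2^{j/2}\delta_{j-1}^{1/2}<\infty$, the indices outside $I_0$ contribute at most $C\sqrt{p/n}$ to $r_n(\omega)$, with $C$ absolute. Group the indices of $I_0$ according to the interval $(2^{-k-1},2^{-k}]$ that contains $\omega_j$, and let $I$ consist of the largest index of each group. The group of $i\in I$ contributes at most $\sqrt{2\omega_i}\sum_{j\le i}\sqrt{a_j}\le5\sqrt{a_i\omega_i}$. Hence
\begin{equation}\label{split}
r_n(\omega)\le C\sqrt{p/n}+5\sum_{j\in I}\sqrt{a_j\omega_j}.
\end{equation}

We check \eqref{adm} for this $I$. The values $\omega_j$ with $j\in I$ and $\delta_j\le\delta$ lie in different dyadic intervals and do not exceed $\omega(\delta)$, so their sum is at most $3\omega(\delta)$. If there are other indices in $I$, let $i$ be the largest one with $\delta_i>\delta$. Then
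$$\sum_{j<i}\frac{\omega_j}{\delta_j}\le\frac2{\delta_{i-1}}=\frac{2\delta_{i-1}}{\delta_i}\le\frac{2\omega_i}{\delta_i},$$
so those indices contribute at most $3\delta\omega_i/\delta_i\le3\omega(\delta)$. This proves \eqref{adm}. As $\sqrt{a_j\omega_j}\le\omega_j$ for $j<J$, Lemma \ref{tree}, \eqref{param} and \eqref{split} give $R\ge c\,r_n(\omega)$.

{\it Step 2. Outer approximation of halfspaces.} Let $P\in\mathcal P_\omega$, $j\ge1$ and $\delta=\delta_j\le1/4$. Take a $\delta^2/4$-net of $\Sph$ with at most $(1+8\delta^{-2})^p$ points, and the grid of step $\delta/2$ in $[-1/\delta,1/\delta]$. For $H=S^-_{u,t}$, let $u'$ and $t'$ be nearest points to $u$ and $t$ in the net and the grid, and put
$$H_j=S^-_{u',t'+\delta/2}\cup\{L:\|L\|>1/\delta\}.$$
If $\|L\|\le1/\delta$, then $|s_L(u)-s_L(u')|\le\delta/4$ and $|s_L|\le1/\delta$. For such $L$ we get $s_L(u')\le t'+\delta/2$ when $L\in H$, and $s_L(u')\ge t'-\delta/2$ when $L\notin H$. Therefore
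$$H\subseteq H_j,\qquad P(H_j\setminus H)\le2\omega_j.$$
The halfspaces $S^+_{u,t}$ are treated symmetrically. The number of sets $H_j$ obtained is at most $2(1+8\delta^{-2})^p(1+4\delta^{-2})\le\delta_j^{-8p}$.

{\it Step 3. Upper bound.} Put $G_0=\K$ and $G_j=H_1\cap\dots\cap H_j$. Then
$$(P_n-P)(H)\le2\omega_J+(P_n-P)(G_J)=2\omega_J+\sum_{j<J}(P-P_n)(G_j\setminus G_{j+1}).$$
As $H$ varies, $G_j\setminus G_{j+1}$ takes at most $\prod_{i=1}^{j+1}\delta_i^{-8p}\le2^{32p2^j}$ values, each of probability at most $2\omega_j$.

If $P(A)\le q$ and $\lambda\ge0$, then
$$\E\, e^{\lambda(P(A)-\mathbf 1_A(\Gamma))}\le e^{P(A)(e^{-\lambda}-1+\lambda)}\le e^{q\lambda^2/2}.$$
By Jensen's inequality and optimization in $\lambda$, the expected maximum of $(P-P_n)(A)$ over $N$ such sets is at most $\sqrt{2q\log N/n}$. Together with \eqref{last}, this gives
$$\E Z_n\le2\omega_J+10\sum_{j<J}\sqrt{a_j\omega_j}\le13\,r_n(\omega).$$
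The remaining claims follow from \eqref{GC}, \eqref{McD} and the choice $T=D_{CT,n}(B)$.
\end{proof}

\begin{corollary}\label{examples}
The minimax rate $r_n(\omega)$ has the following behavior.
\begin{itemize}
\item[(i)] For fixed $p$, it tends to $0$ if and only if $\omega(0+)=0$. It is $O(n^{-1/2})$ if and only if $\sum_j\sqrt{2^j\omega_j}<\infty$.
\item[(ii)] If $\omega(\delta)=\min\{1,M\delta\}$ with $M\ge2$, then $r_n(\omega)\asymp\min\{1,\sqrt{p\log M/n}\}$, with absolute constants.
\item[(iii)] If $\omega(\delta)\asymp\log^{-\gamma}(1/\delta)$ as $\delta\to0$, then, with constants depending only on $\omega$,
$$r_n(\omega)\asymp\begin{cases}(p/n)^{\gamma/(1+\gamma)},&0<\gamma<1,\\ \sqrt{p/n}\,\log(2n/p),&\gamma=1,\\ \sqrt{p/n},&\gamma>1.\end{cases}$$
\end{itemize}
\end{corollary}

\begin{proof}
We have $\omega_J/\sqrt2\le r_n(\omega)\le\sum_{j<J}\sqrt{a_j}\le4\sqrt{\omega_{J-1}}\le4$, and $J\to\infty$ with $n$. This and the definition of $r_n$ give (i). In (ii), $\omega_j=1$ if $2^j\le\log_2M$, and $\omega_j\le\delta_j^{1/2}$ if $2^j\ge2\log_2M$. In (iii), $\omega_j\asymp2^{-\gamma j}$ and $2^J\asymp(n/p)^{1/(1+\gamma)}$. In both cases it remains to sum over $j<J$.
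\end{proof}

Part (ii) is the minimax rate for random subsets of the unit ball such that every $s_\Gamma(u)$ has a density bounded by $M$.

If every $s_\Gamma(u)$ is atomless, then $\omega_P(0+)=0$. Otherwise, there would be shrinking intervals containing $s_\Gamma(u_k)$ with probability bounded away from zero. They would stay bounded, and a convergent subsequence and Fatou's lemma would produce an atom. The least concave majorant of $\max\{\omega_P(\delta),\min\{1,2\delta\}\}$ is then a modulus that vanishes at $0+$. Thus Theorem \ref{rate} yields P6, with a rate, for every continuous random set.

\subsection{Consistency under a given distribution.}

Atoms are common: they appear, for instance, when sets are truncated by a fixed window. We now describe when they are harmful.

\begin{definition}
Let $A\subseteq\K$ be a Borel set.
\begin{itemize}
\item $A$ is \emph{$P$-separated from $K\in\K$} if, for every $m$ and $P^m$-almost every $(L_1,\dots,L_m)\in A^m$, some halfspace contains $K$ and no $L_i$.
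\item $A$ is \emph{$P$-shattered} if, for every $m$ and $P^{2m}$-almost every $(L_1,\dots,L_m,L'_1,\dots,L'_m)\in A^{2m}$, some halfspace contains every $L_i$ and no $L'_i$.
\end{itemize}
We put $\sigma(P)=\sup\{P(A):A\text{ is $P$-shattered}\}$.
\end{definition}

The second notion is Talagrand's, and so is the fact that $\sigma(P)=0$ characterizes $Z_n\to0$ \cite{Talagrand}.

\begin{theorem}\label{limit}
For every distribution $P$ and every $K\in\K$, almost surely,
$$\lim_nD_{CT,n}(K)=1-\max\{P(A):A\text{ is $P$-separated from }K\}.$$
Hence the sample depth is consistent at $K$ if and only if every set $P$-separated from $K$ has probability at most $1-D_{CT}(K;P)$.
\end{theorem}

\begin{theorem}\label{law}
For every distribution $P$, almost surely,
\begin{equation}\label{sigma}
\limsup_n\Delta_n\le\sigma(P)\le\sup_{u,t}\PP(s_\Gamma(u)=t).
\end{equation}
Moreover, the following are equivalent.
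\begin{itemize}
\item[(a)] $\sigma(P)=0$.
\item[(b)] P6 holds for every distribution $Q\ll P$.
\item[(c)] Under every conditional distribution $P(\cdot\mid A)$, with $P(A)>0$, the sample depth is consistent in probability at each $K\in\K$.
\end{itemize}
\end{theorem}

By Proposition \ref{counter}, the bound $\sigma(P)$ in \eqref{sigma} cannot be multiplied by a constant smaller than one when $p\ge2$. Both theorems follow from the next lemma. Statements of this type underlie \cite{Talagrand}; we give a proof by exchangeability.

\begin{lemma}\label{hered}
Let $Y_1,Y_2,\dots$ be independent with distribution $\mu$ on a Polish space $E$. Let $W_m\subseteq E^m$ be Borel sets, invariant under permutations, such that deleting a coordinate maps $W_{m+1}$ into $W_m$. Let $M_n$ be the largest size of a set $I\subseteq\{1,\dots,n\}$ with $(Y_i)_{i\in I}\in W_{|I|}$, the empty set being allowed. Then, almost surely and in mean,
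$$M_n/n\longrightarrow\max\{\mu(A):A\text{ Borel},\ \mu^m(A^m\setminus W_m)=0\text{ for all }m\}.$$
\end{lemma}

\begin{proof}
Call admissible the sets $A$ in the display. For each of them, $\liminf_nM_n/n\ge\mu(A)$ almost surely, by the law of large numbers. By \eqref{McD}, $(M_n-\E M_n)/n\to0$ almost surely. It therefore suffices to find an admissible $A$ with $\mu(A)\ge\gamma:=\limsup_n\E M_n/n$.

Choose a largest $I$ uniformly at random, and put $\chi_i^n=\mathbf 1\{i\in I\}$. By tightness, along a subsequence, $\E M_n/n\to\gamma$ and $(Y_i,\chi_i^n)_{i\ge1}$ converges in distribution to a sequence $(Y_i,\chi_i)_{i\ge1}$. The limit is exchangeable and $\E\chi_1=\gamma$. For each $m$, the measures
$$\PP\big((Y_1,\dots,Y_m)\in\cdot\ ,\ \chi_1^n=\dots=\chi_m^n=1\big)$$
are bounded above by the restriction of $\mu^m$ to $W_m$, and so is their weak limit.

By de Finetti's theorem, the limit sequence is a mixture of independent sequences with a common distribution $\pi$ on $E\times\{0,1\}$. Put $\pi_1=\pi(\cdot\times\{1\})$. For almost every $\pi$, the first marginal is $\mu$, by the law of large numbers, and $\pi_1^m(E^m\setminus W_m)=0$ for all $m$, by the previous paragraph. Since $\pi_1(E)$ has mean $\gamma$, one such $\pi$ has $\pi_1(E)\ge\gamma$. The density $f=d\pi_1/d\mu$ is at most $1$, so $A=\{f>0\}$ is admissible and $\mu(A)\ge\gamma$.
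\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $W_m$ consist of the tuples avoided by some halfspace that contains $K$. Then $M_n=n(1-D_{CT,n}(K))$, and Lemma \ref{hered} gives the limit. The complement of a halfspace containing $K$ is $P$-separated from $K$, so the limit never exceeds $D_{CT}(K;P)$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
{\it Step 1. The first inequality.} Let $e_i$ be independent symmetric signs, independent of the sample. Apply Lemma \ref{hered} to $Y_i=(X_i,e_i)$, where $W_m$ consists of the signed tuples for which some halfspace contains exactly the entries with sign $+1$. Then
$$M_n=\#\{i\le n:e_i=-1\}+\max_{H\in\HH}\sum_{i\le n}e_i\mathbf 1_H(X_i).$$
Write a maximizing admissible set as $(A_+\times\{1\})\cup(A_-\times\{-1\})$. By \eqref{GC} and symmetrization,
$$\E Z_n\le\frac2n\,\E\max_{H\in\HH}\sum_{i\le n}e_i\mathbf 1_H(X_i)=\frac{2\,\E M_n}n-1\longrightarrow P(A_+)+P(A_-)-1\le P(A_+\cap A_-).$$
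Admissibility implies that $A_+\cap A_-$ is $P$-shattered. Since $Z_n-\E Z_n\to0$ almost surely, the inequality follows.

{\it Step 2. The second inequality.} Let $A$ be $P$-shattered with $P(A)>0$, and put $Q=P(\cdot\mid A)$. Take two independent infinite samples $(L_i)$ and $(L'_i)$ from $Q$. Almost surely, both are dense in the support of $Q$ and, for each $m$, a halfspace contains $L_1,\dots,L_m$ and none of $L'_1,\dots,L'_m$. Along a subsequence, these halfspaces have the same type and their directions converge to some $u$. Exchanging the samples if necessary, $s_{L_i}(u)\le s_{L'_j}(u)$ for all $i,j$. By density, $s_L(u)$ equals a constant $t$ on the support of $Q$. Hence $P(A)\le\PP(s_\Gamma(u)=t)$.

{\it Step 3. The equivalence.} If $Q\ll P$ and $A$ is $Q$-shattered, then $A\cap\{dQ/dP>0\}$ is $P$-shattered. Thus (a) gives $\sigma(Q)=0$, and \eqref{sigma} gives (b). Clearly (b) implies (c).

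If (a) fails, take $A$ and $Q$ as in Step 2. By Proposition \ref{center}, there is $K$ with $D_{CT}(K;Q)\ge1/(p+1)$. Given two independent samples of size $n$ from $Q$, almost surely a halfspace $H$ contains the first and avoids the second. If $K\in H$, its depth in the second sample is zero. If $K\notin H$, then $K$ lies in a halfspace disjoint from $H$, and its depth in the first sample is zero. By independence, $\PP(D_{CT,n}(K)>0)^2=0$ for every $n$, so (c) fails.
\end{proof}

\subsection{Consistency over a class of sets.}

One may know the shape of the observations and nothing about their distribution. A family $\mathcal A\subseteq\K$ is \emph{shattered} if, for any two disjoint finite subfamilies, some halfspace contains the first and avoids the second. An \emph{estimator} is a sequence of Borel maps $T_n:\K^n\times\K\to\R$.

\begin{theorem}\label{class}
For a Borel class $\CC\subseteq\K$, the following are equivalent.
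\begin{itemize}
\item[(a)] Every shattered subfamily of $\CC$ is countable.
\item[(b)] P6 holds for every distribution on $\CC$.
\item[(c)] Some estimator converges to $D_{CT}(\cdot\,;P)$ uniformly on $\K$, in probability, for every distribution $P$ on $\CC$.
\end{itemize}
If they fail, then for every estimator there is a distribution $P$ on $\CC$ such that, almost surely,
\begin{equation}\label{noest}
\sup_{K\in\K}|T_n(X_1,\dots,X_n,K)-D_{CT}(K;P)|>\frac1{3(p+1)}\qquad\text{for all }n.
\end{equation}
This is the case for $\CC=\K$ whenever $p\ge2$.
\end{theorem}

The proof uses the following lemma. It is a Cantor scheme of a classical kind, and it produces what van Handel \cite{vH} calls a Boolean $\sigma$-independent sequence. Product measures on such sequences are also used there.

\begin{lemma}\label{cantor}
Suppose that the Borel class $\CC$ contains an uncountable shattered family $\mathcal A$. Then there are a continuous map $x\mapsto L_x$ from $\{0,1\}^\N$ into $\CC$ and halfspaces $H_k^0,H_k^1$, with $H_k^0\cup H_k^1=\K$, such that $L_x\in H_k^i$ if and only if $x_k=i$.
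\end{lemma}

\begin{proof}
Being Borel, $\CC$ has a Polish topology finer than the Hausdorff one \cite[Theorem 13.1]{Kechris}. We use this topology and a complete metric for it. After deleting countably many members of $\mathcal A$, every open set that meets $\mathcal A$ does so in an uncountable set.

We construct open sets $O_w$ that meet $\mathcal A$, indexed by binary words and disjoint for words of equal length. Start with $O_\emptyset=\CC$. For each $w$ of length $k-1$, choose distinct $L_{w0},L_{w1}\in O_w\cap\mathcal A$. Some halfspace contains all the $L_{w1}$ and no $L_{w0}$. Moving its threshold slightly, we obtain a pair $\{H_k^0,H_k^1\}=\{S^-_{u,t},S^+_{u,t}\}$ with $L_{wi}\notin H_k^{1-i}$ for all $w$ and $i$. Let $O_{wi}$ be an open neighborhood of $L_{wi}$ of diameter at most $2^{-k}$, with closure in $O_w\setminus H_k^{1-i}$. Finally, let $L_x$ be the only point of $\bigcap_kO_{x_1\dots x_k}$.
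\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
{\it Step 1. (a) implies (b).} We use Mycielski's theorem \cite{Mycielski}: if $Q$ is an atomless distribution on a Polish space and $R_m$ are Borel sets with $Q^m(R_m)=1$, then there is an uncountable set whose $m$-tuples of distinct points lie in $R_m$, for all $m$.

If P6 fails for a distribution $P$ on $\CC$, then \eqref{sigma} gives a $P$-shattered set $A$ of positive probability. The case $m=1$ of the definition shows that $Q=P(\cdot\mid A)$ is atomless. Moreover, $Q^m$-almost every tuple is a shattered subfamily of $\CC$. Mycielski's theorem then contradicts (a).

Since (b) clearly implies (c), it remains to prove \eqref{noest} when (a) fails. The statement about $\K$ then follows from Proposition \ref{counter}.

{\it Step 2. Separated depth functions.} Apply Lemma \ref{cantor}, and put $\eta=1/(4(p+1))$. For $\theta\in\{0,1\}^\N$, let $P_\theta$ be the distribution of $L_x$ when $x$ is obtained by flipping each coordinate of $\theta$ independently with probability $\eta$. By Proposition \ref{center}, choose $K_\theta$ with $D_{CT}(K_\theta;P_\theta)\ge4\eta$. Since $P_\theta(H_k^{1-\theta_k})=\eta$, the set $K_\theta$ lies outside that halfspace, and hence in $H_k^{\theta_k}$, for every $k$. If $\theta'_k\ne\theta_k$, it follows that $D_{CT}(K_\theta;P_{\theta'})\le\eta$. Thus
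\begin{equation}\label{far}
\sup_K|D_{CT}(K;P_\theta)-D_{CT}(K;P_{\theta'})|\ge\frac3{4(p+1)}\qquad\text{whenever }\theta\ne\theta'.
\end{equation}

{\it Step 3. No estimator identifies $\theta$.} Fix $n$, and let $\nu$ be the fair coin-tossing measure on $\{0,1\}^\N$. Let $F$ be the set of pairs $(\theta,y)$, with $y\in\K^n$, such that
$$\sup_K|T_n(y,K)-D_{CT}(K;P_\theta)|\le\frac1{3(p+1)}.$$
The map $(\theta,K)\mapsto D_{CT}(K;P_\theta)$ is Borel, being an infimum over $\HH_0$. So $F$ has analytic complement, and it contains a Borel set $F'$ of the same measure under $\nu(d\theta)P_\theta^n(dy)$. By \eqref{far}, the sections $F'_\theta$ are pairwise disjoint.

Put $g(\theta)=P_\theta^n(F'_\theta)$, and let $\theta^{(k)}$ be $\theta$ with its $k$th coordinate flipped. As $P_{\theta^{(k)}}\le\eta^{-1}P_\theta$,
$$\sum_{k}g(\theta^{(k)})\le\eta^{-n}\sum_kP_\theta^n(F'_{\theta^{(k)}})\le\eta^{-n}.$$
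Each of the infinitely many terms on the left has integral $\int g\,d\nu$, which must therefore be zero. So $F$ is a null set for every $n$, and \eqref{noest} holds with $P=P_\theta$ for $\nu$-almost every $\theta$.
\end{proof}

For example, P6 holds for every random polytope, with no continuity assumption and no bound on the number of vertices. Indeed, the traces of $\HH$ on $k$ polytopes with at most $m$ vertices are determined by the traces of Euclidean halfspaces on at most $km$ points, so their number is polynomial in $k$. A shattered family thus contains finitely many such polytopes for each $m$, and (a) holds.

\section{Discussion}\label{disc}

For $p\ge2$, the status of Property VI for the Tukey depth is as follows.
\begin{itemize}
\item It fails on $\K_c(\R^p)$, whichever sample version is used. Hence $D_{CT}$ is not a restricted algebraic depth in the sense of \cite{GNT}.
\item It holds for all distributions dominated by $P$ exactly when $\sigma(P)=0$.
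\item It holds for all distributions on a Borel class exactly when the class has no uncountable shattered subfamily.
\item On $\mathcal P_\omega$, the worst-case error of the sample depth has order $r_n(\omega)$, and no estimator does better.
\end{itemize}

The fuzzy Tukey depth reduces to $D_{CT}$ on ordinary sets. Consequently, for $p\ge2$, the continuity hypothesis of \cite[Theorem 3.7]{GNT26} cannot simply be dropped, and our lower bounds also apply to fuzzy models that contain the corresponding random sets.

One question remains open. For a single distribution, Theorem \ref{limit} is an exact criterion for pointwise consistency. The condition $\sigma(P)=0$ is sufficient for uniform consistency, but we have proved it necessary only when consistency is also required after conditioning. We do not give an exact criterion for P6 under one distribution taken in isolation.

\end{document}
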